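# Sharp bounds on the tree-connectivity approximation of the D-optimality metric in pose-graph SLAM

Claude

*Autonomous unpublished manuscript*

***Abstract*—The D-optimality metric of 2D/3D pose-graph SLAM is often replaced by weighted counts of spanning trees. The known error bounds for this replacement can diverge, per pose, as the graph grows or as its degrees or weights become uneven. This paper shows that the true error per pose does not. For standard relative-pose measurements with block-isotropic noise, the normalized determinant of the Fisher information matrix (FIM) exceeds its spanning-tree approximation by a factor of at most $1+2\rho$ on every connected graph. Here $\rho$ is the root-mean-square edge length of a random spanning tree, scaled by the worst ratio of rotational to translational noise. We determine the worst-case error up to absolute constants in terms of $\rho$ and the numbers of poses and loop closures. A second bound, computable in linear time, gives the exact worst case in terms of its own length parameter, for all values in 2D and for small values in 3D. For the different 3D rotation convention of Chen et al., we show that such weight-independent bounds are false and prove a weight-dependent bound of optimal order. We also give two-sided bounds for arbitrary positive definite measurement information matrices, at the cost of an anisotropy term.**

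***Index Terms*—Pose-graph SLAM, Fisher information matrix, D-optimality, weighted Laplacian matrix, random spanning trees, nuclear norm**

## I. Introduction

Pose-graph SLAM estimates $N$ poses in $\mathbb R^n\times SO(n)$, $n=2,3$, from noisy relative measurements, given one further pose as an anchor. The D-optimality metric $\log\det\mathcal I$, where $\mathcal I$ is the FIM, measures how well the measurements determine the poses. Planning and measurement selection evaluate it many times, so a cheaper substitute with a known error is valuable.

The usual substitute is built from the reduced Laplacians $L_\tau$ and $L_w$, weighted by the translational and rotational precisions. Their determinants are weighted numbers of spanning trees. With $d=n(n-1)/2$, the error of the substitute is the *gap*

$$\varepsilon=\log\det\mathcal I-n\log\det L_\tau-d\log\det L_w. \tag{1}$$

Extending the planar results of [2], [3], Chen et al. [1, Lemma 4] proved

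$$0\le\varepsilon\le dN\log\bigl(1+\xi/\lambda_{\min}(L_w)\bigr), \tag{2}$$

where $\xi$ is the largest precision-weighted sum of squared ranges measured from one free pose. The all-ones test vector gives $\lambda_{\min}(L_w)\le w(0)/N$, where $w(0)$ is the weighted degree of the anchor. For fixed $\xi>0$ and $w(0)$, the bound (2) therefore grows at least like $N\log N$. It does not show that the substitute stays accurate on a large map.

This paper bounds the gap by a different mechanism. Relative-pose measurements are invariant under rigid motions. We use this to write the coupling between rotations and translations as an integral over cuts of the graph by hyperplanes. Each cut contributes a matrix of norm at most $1/2$, whatever the edge weights are. Estimating how many directions each cut affects then bounds the nuclear norm of the coupling, with the best possible constant.

### A. Contributions

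The first three results concern the standard relative-pose model with block-isotropic noise. In 2D this is the model of [1].

- We bound $\varepsilon$ by a sum of one local term per pose (Theorem 1), and by the edge lengths of a random spanning tree (Theorem 2). Given the edge lengths and the largest ratio of translational to rotational precision, these bounds are uniform over all topologies and weights.
- We prove matching lower bounds. For short edges, no function of the weighted graph and its edge lengths improves on the worst-case error of tree-connectivity by more than a constant factor (Theorem 3).
- In 3D, [1] uses a different convention for relative rotations. Theorems 1 and 2 are false for it. We prove a bound for both conventions that is never worse than (2) and has optimal order in its parameters (Theorem 4).
- For standard relative-pose measurements with anisotropic, correlated noise, we bound the error of the approximation proposed in [7] from both sides (Theorem 5).

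### B. Outline

Section II discusses earlier work, and Section III defines the models. Section IV analyzes the coupling between rotations and translations. Section V states the main bounds and compares them with known ones. Section VI gives applications, and Section VII concludes. The longer proofs are in the Appendices.

### C. Notation

We write $[N]=\{1,\dots,N\}$ and $q=n+d$. The singular values of a matrix $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, extended by zeros. Its operator, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*=\sum_ks_k(X)$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the sum of absolute values. The Kronecker product is $\otimes$.

For $\theta\in\mathbb R^d$, the skew-symmetric matrix $\theta^\wedge$ is $\theta$ times the rotation by $\pi/2$ if $n=2$. It is defined by $\theta^\wedge z=\theta\times z$ if $n=3$.

## II. Related work

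Khosoussi et al. [2], [3] proved that tree-connectivity is a lower bound for the planar D-optimality metric, and obtained an upper bound by shifting the rotational Laplacian by a multiple of the identity. These results underlie the graph synthesis algorithms of [4]. Chen et al. [1] extended both bounds to Langevin noise and to 3D. Kitanov and Indelman [5] turned the planar bounds into guarantees for belief space planning, and gave a cheaper but weaker version through Hadamard's inequality. Their later work [6] studies a signature based on node degrees. To our knowledge, the inequalities of [1]–[3], restated in (6) below, are the best previous general bounds on $\varepsilon$.

For general noise on $SE(n)$, Placed and Castellanos [7] wrote the FIM as a matrix-weighted Laplacian. They proved an upper bound in which each edge is weighted by the largest eigenvalue of its world-frame information matrix. They also proposed weighting each edge by the normalized determinant of that matrix, and supported this approximation experimentally. It remains in use in active SLAM [8].

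Several of our tools come from elsewhere. The Schur complement in Lemma 1 is that of [1]–[3]. Decomposing a function into level sets is the co-area argument familiar from Cheeger-type inequalities. The off-diagonal block of a position operator with respect to a projection, which appears in Lemma 2, also occurs in the theory of localized Wannier functions [9]. The tree partition in Theorem 4 is a discrete version of an argument of Solomyak [10]. The lower bound in Theorem 5 is a block form of the Ball–Barthe determinant inequality [11].

## III. Synchronization on $\mathbb R^n\times SO(n)$

### A. Graph preliminaries

The pose graph is a weakly connected directed graph on $\mathcal V=\{0\}\cup[N]$ with $m$ edges and no self-loops. Parallel edges are allowed. Node $0$ is the anchor, and the other nodes are *free*. An edge $e=(i,j)$ is a measurement of pose $j$ from pose $i$; we call $i$ its tail and $j$ its head. The number of loop closures is $\nu=m-N$, and we put

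$$r=\min\{dN,\ n\nu\}.$$

Let $\delta_i$ be the standard basis of $\mathbb R^N$, with $\delta_0=0$, and let $a_e=\delta_j-\delta_i$. For positive edge weights $\tau_e$, let $B$ be the $m\times N$ matrix with rows $\sqrt{\tau_e}\,a_e^\top$. Define

$$L_\tau=B^\top B,\qquad V=BL_\tau^{-1/2},\qquad P=I-VV^\top .$$

Then $V^\top V=I$, and $P$ is an orthogonal projection of rank $\nu$ with $PB=0$. Reduced Laplacians for other weights are defined in the same way.

The numbers

$$p_e=(VV^\top)_{ee}=\tau_e\,a_e^\top L_\tau^{-1}a_e$$

sum to $N$. By Kirchhoff's theorem, $p_e$ is the probability that $e$ belongs to a spanning tree drawn with probability proportional to the product of its weights [12, Ch. 4].

### B. Measurement models

Let $(x_i,R_i)$ be the poses, and let $z_e=x_j-x_i$ for $e=(i,j)$. Each edge provides the translation measurement $R_i^\top z_e+y_e$, where $y_e\sim\mathcal N(0,\tau_e^{-1}I)$. It also provides one of the following rotation measurements:

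$$\text{Model S: } Z_eR_i^\top R_j,\qquad\qquad \text{Model V: } Z_eR_jR_i^\top .$$

The noise $Z_e$ is isotropic Langevin with positive concentration, and all noise terms are independent.

Model S is the standard model, used for example by SE-Sync [13]. Model V is the variant in [1, Eq. (4)]. They coincide for $n=2$. For $n=3$, only Model S is invariant under a common rigid motion of all poses.

### C. FIM

In Model S, perturb the poses to $(x_i+u_i,\exp(\theta_i^\wedge)R_i)$, with $u_0=0$ and $\theta_0=0$. To first order, the noiseless measurements change by

$$R_i^\top(u_j-u_i-\theta_i^\wedge z_e)\qquad\text{and}\qquad R_i^\top(\theta_j-\theta_i)^\wedge R_j .$$

The Fisher metric of the Langevin location family is bi-invariant, so it is a positive multiple $w_e$ of the angular metric. The FIM is therefore the matrix of the quadratic form

$$\sum_{e=(i,j)}\Bigl(\tau_e\|u_j-u_i-\theta_i^\wedge z_e\|^2+w_e\|\theta_j-\theta_i\|^2\Bigr). \tag{3}$$

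Only this form will be used, so the planar Gaussian model of [2], [3] is covered as well.

In Model V, use the perturbation $R_i\exp(\theta_i^\wedge)$. The same calculation gives (3) with $\theta_i^\wedge z_e$ replaced by $R_i\theta_i^\wedge R_i^\top z_e$. The 3D rotation coordinates of [1] differ from ours by a constant factor, which changes neither $\varepsilon$ nor the bounds on it.

## IV. Coupling between rotations and translations

### A. Exact expression for the gap

Define the $nm\times dN$ matrix $\mathcal T$ by $(\mathcal T\theta)_e=\sqrt{\tau_e}\,\theta_i^\wedge z_e$, with the replacement above in Model V. Put

$$\sigma_k=s_k\bigl((P\otimes I_n)\,\mathcal T\,(L_w^{-1/2}\otimes I_d)\bigr). \tag{4}$$

**Lemma 1.** *In both models, $\sigma_k=0$ for $k>r$, and*

$$\varepsilon=\sum_{k=1}^{r}\log(1+\sigma_k^2). \tag{5}$$

*Proof:* The form (3) equals $\|(B\otimes I_n)u-\mathcal T\theta\|^2+\theta^\top(L_w\otimes I_d)\theta$. Its translation block is $L_\tau\otimes I_n$. The Schur complement of this block is $L_w\otimes I_d+\mathcal T^\top(P\otimes I_n)\mathcal T$, so $\varepsilon=\sum_k\log(1+\sigma_k^2)$. The matrix in (4) has $dN$ columns and a factor of rank $n\nu$, so its rank is at most $r$. ∎

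The matrix $\Psi=\mathcal T^\top\mathcal T$ is block diagonal. Its $i$-th block has norm at most

$$\psi_i=\sum_{e\text{ with tail }i}\tau_e\|z_e\|^2 ,$$

and $\xi=\max_{i\in[N]}\psi_i$. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $L_w$. The bounds of [1, Eq. (75) and Lemma 4] are

$$\varepsilon\le\underbrace{\log\det\bigl(I+(L_w^{-1}\otimes I_d)\Psi\bigr)}_{\varepsilon_0}\le\underbrace{d\sum_{k=1}^N\log\Bigl(1+\frac{\|\Psi\|}{\lambda_k}\Bigr)}_{\varepsilon_1}\le\underbrace{dN\log\Bigl(1+\frac{\xi}{\lambda_1}\Bigr)}_{\varepsilon_2}. \tag{6}$$

All three discard the projection $P$ in (4). We keep it.

### B. Decomposition over cuts

The rest of this section concerns Model S. For $f:\mathcal V\to\mathbb R$, define three matrices:

- $T_f$ is the $m\times N$ matrix whose row $e=(i,j)$ is $\sqrt{\tau_e}(f_j-f_i)\delta_i^\top$.
- $D_f$ is the $m\times m$ diagonal matrix whose entry at $e=(i,j)$ is $f_j$.
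- $K_f=PT_fL_\tau^{-1/2}$.

When $f$ is the indicator of $U\subseteq\mathcal V$, we write $T_U$, $D_U$ and $K_U$. An edge *crosses* $U$ if exactly one of its ends lies in $U$.

**Lemma 2.** *For every $f$ and $U$, with $U_t=\{i:f_i>t\}$,*

$$K_f=-PD_fV,\qquad \|K_U\|\le\tfrac12,\qquad K_f=\int_{\mathbb R}K_{U_t}\,dt. \tag{7}$$

*Proof:* Let $\phi\in\mathbb R^N$ and $\phi_0=0$. The identity

$$f_j\phi_j-f_i\phi_i=f_j(\phi_j-\phi_i)+(f_j-f_i)\phi_i$$

says that $B(f\phi)=D_fB\phi+T_f\phi$, where $f\phi$ is the entrywise product. Applying $P$ gives $PT_f=-PD_fB$, which is the first claim.

Since $PV=0$, we have $K_U=-P(D_U-\frac12I)V$. The middle factor has norm $1/2$, which gives the second claim. The third follows from $f_j-f_i=\int(1_{\{f_j>t\}}-1_{\{f_i>t\}})\,dt$. ∎

Let $x^\alpha:\mathcal V\to\mathbb R$ be the $\alpha$-th coordinate of the positions. Let $G_\alpha$ be the $n\times d$ matrix that sends $\theta$ to the $\alpha$-th column of $\theta^\wedge$. For $n=2,3$, the matrix $G_\alpha$ has exactly $n-1$ nonzero singular values, all equal to $1$. Also $\operatorname{tr}(G_\alpha^\top G_\beta)=0$ for $\alpha\ne\beta$.

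Since $\mathcal T=\sum_\alpha T_{x^\alpha}\otimes G_\alpha$, we have

$$\mathcal K:=(P\otimes I_n)\,\mathcal T\,(L_\tau^{-1/2}\otimes I_d)=\sum_{\alpha=1}^nK_{x^\alpha}\otimes G_\alpha. \tag{8}$$

Let $\Lambda$ be the least number with $L_\tau\preceq\Lambda L_w$. It satisfies $\Lambda\le\max_e\tau_e/w_e$. Because $\|L_\tau^{1/2}L_w^{-1/2}\|^2=\Lambda$,

$$\sigma_k\le\sqrt\Lambda\;s_k(\mathcal K), \tag{9}$$

with equality when $\tau=w$.

### C. Nuclear norm estimates

For $i\in[N]$, take the smallest axis-parallel box containing $x_i$ and every $x_j$ such that $(i,j)$ is an edge. Let $b_i$ be the mean of its $n$ side lengths. Thus $b_i$ is at most twice the longest range measured from pose $i$. Any common orthonormal frame may be used for the axes.

**Lemma 3.** *For every $F\subseteq[N]$,*

$$\sum_{k>d|F|}s_k(\mathcal K)\le d\sum_{i\in[N]\setminus F}b_i .$$

*Proof:* See Appendix A.

The next estimate counts each edge only in proportion to $p_e$.

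**Lemma 4.** *There is a decomposition $\mathcal K=\mathcal K'+\mathcal K''$ with*

$$\|\mathcal K'\|_*\le\frac{n-1}{2}\sum_ep_e\|z_e\|_1,\qquad \|\mathcal K''\|_F^2\le(n-1)\sum_ep_e\|z_e\|^2 .$$

*Proof:* See Appendix B.

## V. Bounds on the D-optimality metric

Let $g(s)=\log(1+s^2)$ for $s\ge0$. This function is convex on $[0,1]$ and concave on $[1,\infty)$. The ratio $g(s)/s$ attains its maximum $c_*\approx0.8047$ at a unique point $s_*\approx1.9803$, where $g'(s_*)=c_*$. The least concave majorant of $g$ is

$$\Phi(s)=\begin{cases}c_*s,&0\le s\le s_*,\\ \log(1+s^2),&s\ge s_*.\end{cases}$$

Since $2\log(1+s)$ is also a concave majorant of $g$, we have $\Phi(s)\le2\log(1+s)$.

### A. A local bound

Put $\beta_i=\sqrt\Lambda\,b_i$ and $\bar\beta=\frac1N\sum_{i=1}^N\beta_i$.

**Theorem 1.** *In Model S, for every connected pose graph, all positive weights and all poses,*

$$0\le\varepsilon\le d\sum_{i=1}^N\Phi(\beta_i)\le dN\,\Phi(\bar\beta). \tag{10}$$

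*Proof:* For $t>0$, apply Lemma 3 and (9) with $F=\{i:\beta_i>t\}$. This gives

$$\sum_k\min(\sigma_k,t)\le d|F|\,t+d\sum_{i\in[N]\setminus F}\beta_i=d\sum_{i=1}^N\min(\beta_i,t).$$

We also have

$$\Phi(s)=\int_{s_*}^\infty\min(s,t)\,\bigl(-g''(t)\bigr)\,dt,$$

because both sides vanish at $0$ and have derivative $g'(\max(s,s_*))$. The density $-g''$ is nonnegative on this range. Integrating the first inequality against it yields $\sum_k\Phi(\sigma_k)\le d\sum_i\Phi(\beta_i)$. Now use Lemma 1, $g\le\Phi$, and Jensen's inequality. ∎

### B. A random spanning tree bound

Define

$$\rho=\Bigl(\frac\Lambda N\sum_ep_e\|z_e\|^2\Bigr)^{1/2},\qquad \mu=\frac{\sqrt\Lambda}{nN}\sum_ep_e\|z_e\|_1. \tag{11}$$

Since $\sum_ep_e=N$, we have $\mu\le\rho/\sqrt n$ and $\rho\le\sqrt\Lambda\max_e\|z_e\|$.

**Theorem 2.** *In Model S, for every connected pose graph, all positive weights and all poses,*

$$\sum_k\sigma_k\le\sqrt\Lambda\,\|\mathcal K\|_*\le2dN\rho, \tag{12}$$

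$$\varepsilon\le dN\bigl(\sqrt{c_*\mu}+\rho\bigr)^2. \tag{13}$$

*If $\nu=0$, then $\varepsilon=0$. If $\nu\ge1$, then*

$$\varepsilon\le\min\Bigl\{(2dN\rho)^2,\ r\,\Phi\Bigl(\frac{2dN\rho}{r}\Bigr)\Bigr\}\le dN\,\Phi(2\rho). \tag{14}$$

*Proof:* Lemma 4 and $n-1\le d$ give

$$\sqrt\Lambda\,\|\mathcal K'\|_*\le dN\mu,\qquad \sqrt\Lambda\,\|\mathcal K''\|_F\le\sqrt{dN}\,\rho .$$

Since $\|\mathcal K''\|_*\le\sqrt{dN}\|\mathcal K''\|_F$ and $\mu\le\rho$, (12) follows.

For (14), Lemma 1 gives $\varepsilon\le(\sum_k\sigma_k)^2$ and, by Jensen's inequality, $\varepsilon\le r\Phi(\sum_k\sigma_k/r)$. For fixed $a\ge0$, the quantity $r\Phi(a/r)$ is nondecreasing in $r$, and $r\le dN$.

For (13), note that $\sqrt g$ is $1$-Lipschitz, because $g(s)\ge s^2/(1+s^2)$. Mirsky's inequality [14] states that $\sum_k(s_k(X)-s_k(Y))^2\le\|X-Y\|_F^2$. Together with (9) and the triangle inequality, it gives

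$$\sqrt\varepsilon\le\Bigl(\sum_kg\bigl(\sqrt\Lambda\,s_k(\mathcal K')\bigr)\Bigr)^{1/2}+\sqrt\Lambda\,\|\mathcal K''\|_F\le\sqrt{c_*dN\mu}+\sqrt{dN}\,\rho .\qquad∎$$

### C. Optimality of the bounds

**Theorem 3.** *The following hold in Model S.*

*(a) Let $\beta>0$, and assume $\beta\le2s_*/3$ if $n=3$. The supremum of $\varepsilon/(dN)$ over problems of all sizes with $\bar\beta\le\beta$ is exactly $\Phi(\beta)$.*

*(b) Let $N\ge3$, $\nu_0\ge1$ and $\ell>0$, and put $r_0=\min\{dN,n\nu_0\}$. Consider the problems with $N$ free poses, at most $\nu_0$ loop closures and $\rho\le\ell$. The supremum of $\varepsilon$ over them is within absolute constant factors of*

$$\min\bigl\{(N\ell)^2,\ r_0\log(1+N\ell/r_0)\bigr\}.$$

*(c) Let $\mathcal F$ be any function of the weighted directed graph and its edge lengths. Consider the problems with $\tau=w$ in which every edge has length $\ell$. Over these problems,*

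$$\sup\frac{|\log\det\mathcal I-\mathcal F|}{N}\ge\Bigl(\frac{n-1}{4}c_*-o(1)\Bigr)\ell\qquad(\ell\to0),$$

*where the $o(1)$ term does not depend on $\mathcal F$.*

*Proof:* See Appendix C.

For the problems in (c), Theorem 2 bounds the error of tree-connectivity by $2dc_*\ell$ per pose. An error of smaller order therefore requires more geometric information than the edge lengths.

### D. A bound for both rotation conventions

Theorems 1 and 2 fail for Model V in 3D. Take an edge $(0,1)$ of weight $\omega$ and a triangle $(1,2),(2,3),(3,1)$ of unit weights, with $\tau=w$. Let $R_1=R_2=I$, $R_3=\operatorname{diag}(1,-1,-1)$ and $z_{(3,1)}=(1,0,0)^\top$.

Choose $\theta_1=\theta_2=\theta_3=(0,0,1)^\top$. The three triangle components of $\mathcal T\theta$ sum to $-2\theta_1^\wedge z_{(3,1)}$. Hence $\|(P\otimes I)\mathcal T\theta\|^2=4/3$, while $\theta^\top(L_w\otimes I)\theta=\omega$. It follows that $\varepsilon\ge\log(1+4/(3\omega))$. This is unbounded as $\omega\to0$, although $\Lambda=1$ and the poses are fixed.

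A bound for Model V must therefore depend on the spread of the weights. Put

$$\eta^2=\Bigl(\frac1N\sum_{i=1}^N\psi_i\Bigr)\Bigl(\frac1N\min_{T}\sum_{e\in T}\frac1{w_e}\Bigr),$$

where $T$ ranges over spanning trees.

**Theorem 4.** *In both models, with $k'=\lceil k/d\rceil$,*

$$\varepsilon\le\sum_{k=1}^r\log\Bigl(1+\min\Bigl\{\frac{\|\Psi\|}{\lambda_{k'}},\ \frac{N^2\eta^2}{k'^2}\Bigr\}\Bigr). \tag{15}$$

*The right side is at most $\min\{\varepsilon_1,\ \pi dN\eta\}$. If $\nu\ge1$, it is also at most $4r\log(1+dN\eta/r)$. Moreover, Theorem 3(b) holds in both models with $\eta$ in place of $\rho$.*

*Proof:* See Appendix D.

### E. Anisotropic and correlated noise

Suppose each edge measures the standard relative pose, with an arbitrary positive definite information matrix. The FIM is then the matrix of the form

$$\sum_{e=(i,j)}\chi_e^\top\Omega_e\chi_e,\qquad \chi_e=\begin{pmatrix}u_j-u_i-\theta_i^\wedge z_e\\ \theta_j-\theta_i\end{pmatrix}. \tag{16}$$

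Here $\Omega_e\succ0$ is the $q\times q$ information matrix with its axes rotated into the world frame.

Put $\gamma_e=(\det\Omega_e)^{1/q}$ and $\hat\Omega_e=\Omega_e/\gamma_e$. Let $\hat\Omega_e^{\rm t}$ and $\hat\Omega_e^{\rm r}$ be the translational and rotational diagonal blocks of $\hat\Omega_e$. In this subsection, $p_e$ is computed from the weights $\gamma$. Set

$$\kappa_{\rm t}=\frac1{nN}\sum_ep_e\operatorname{tr}\hat\Omega_e^{\rm t},\qquad \kappa_{\rm r}=\frac1{dN}\sum_ep_e\operatorname{tr}\hat\Omega_e^{\rm r},\qquad \hat\rho^2=\frac{\max_e\|\hat\Omega_e^{\rm t}\|}{\kappa_{\rm r}N}\sum_ep_e\|z_e\|^2 .$$

**Theorem 5.** *For the FIM (16) on any connected pose graph,*

$$0\le\log\det\mathcal I-q\log\det L_\gamma\le N\log(\kappa_{\rm t}^n\kappa_{\rm r}^d)+2dN\log(1+2\hat\rho). \tag{17}$$

*Proof:* See Appendix E.

Thus the determinant weighting of [7], applied to the anchored problem, never overestimates the metric.

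The anisotropy term in (17) vanishes when all $\Omega_e$ are multiples of one block-isotropic matrix. It cannot be omitted in general. The upper bound is an equality when $N=1$, all $z_e=0$, and $\sum_e\Omega_e$ is block-isotropic.

### F. Discussion and comparison

*1) Accuracy:* Even $\varepsilon_0$, the strongest bound in (6), can exceed (10) by an arbitrary factor. Take a straight path $0\to1\to\dots\to N$ with $N$ even and all edges of length $\ell$. Let $\tau=w$ alternate between $\omega$ and $1$, starting with $\omega$.

Restrict $\theta$ to one rotation axis normal to the path, with a common value $c_a$ at both ends of the $a$-th edge of weight $1$. On this subspace of dimension $N/2$,

$$\theta^\top\Psi\theta\ge\ell^2\sum_ac_a^2,\qquad \theta^\top(L_w\otimes I)\theta\le4\omega\sum_ac_a^2 .$$

Hence $\varepsilon_0\ge\frac N2\log(1+\ell^2/(4\omega))$, which diverges as $\omega\to0$. The bound (10) stays below $dNc_*\ell$. Doubling every edge changes neither bound and makes $r=dN$, so the gain does not come from the rank bound in Lemma 1.

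The older bounds can still be smaller than (10) on particular instances. For example, they are quadratic in the edge lengths when a fixed configuration shrinks to a point. The bound (15) is never larger than $\varepsilon_1$ or $\varepsilon_2$.

*2) Computational complexity:* With $\Lambda$ replaced by $\max_e\tau_e/w_e$, the bound (10) takes $O(m)$ operations and needs no matrix factorization. The parameter $\eta$ needs one minimum spanning tree. The parameter $\rho$ needs effective resistances, but may be replaced by $\sqrt\Lambda\max_e\|z_e\|$.

## VI. Applications

### A. Active SLAM and measurement selection

Define the normalized metric and its spanning-tree approximation by

$$\mathcal D=(\det\mathcal I)^{1/(qN)},\qquad \mathcal D_0=\bigl((\det L_\tau)^n(\det L_w)^d\bigr)^{1/(qN)} .$$

**Corollary 1.** *In Model S,*

$$1\le\mathcal D/\mathcal D_0\le1+\min\{\bar\beta,2\rho\}.$$

*In any finite family of candidate problems with $\rho\le\rho_0$, a maximizer of $\mathcal D_0$ achieves at least $1/(1+2\rho_0)$ of the largest value of $\mathcal D$.*

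*Proof:* We have $\mathcal D/\mathcal D_0=\exp(\varepsilon/(qN))$. The first claim follows from (10), (14), $\Phi(s)\le2\log(1+s)$ and $2d\le q$. If $G$ maximizes $\mathcal D_0$ and $G'$ is any candidate, then

$$\mathcal D(G)\ge\mathcal D_0(G)\ge\mathcal D_0(G')\ge\mathcal D(G')/(1+2\rho_0).\qquad∎$$

The candidates may differ in size, topology and trajectory. As an example, take $\tau_e^{-1/2}=0.1$ m, $w_e^{-1/2}=0.01$ rad and ranges of at most $1$ m. Then $\beta_i\le0.2$. Theorem 1 gives $\mathcal D/\mathcal D_0\le1.056$ in 2D and $\mathcal D/\mathcal D_0\le1.084$ in 3D, on every connected graph.

### B. Orientation uncertainty

By the proof of Lemma 1, the orientation block of $\mathcal I^{-1}$ has eigenvalues $(1+\sigma_k^2)^{-1}$ relative to the rotation-only matrix $L_w^{-1}\otimes I_d$. In Model S, (12) shows that at most $2dN\rho/t$ of these eigenvalues are below $(1+t^2)^{-1}$, for every $t>0$. When $\rho$ is small, translation measurements substantially lower the first-order Cramér–Rao bound in only a small fraction of the orientation modes.

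## VII. Conclusion and future work

For standard relative-pose measurements with block-isotropic noise, the error per pose of tree-connectivity is controlled by edge lengths and the ratio of the two precisions. No assumption on the topology beyond connectedness is needed. In terms of $\bar\beta$, the worst case is now known exactly in 2D, and in 3D for $\bar\beta\le2s_*/3$. The exact 3D worst case for larger $\bar\beta$, and the best constant in (12), remain open.

## Appendix A. Proof of Lemma 3

Let $Q$ be the orthogonal projection onto

$$\{y\in\mathbb R^N:\ \delta_i^\top L_\tau^{-1/2}y=0\text{ for all }i\in F\}.$$

This subspace has codimension $|F|$.

Fix $f$ and $t$. Every nonzero row of $T_{U_t}L_\tau^{-1/2}Q$ is a multiple of $\delta_i^\top L_\tau^{-1/2}Q$, where $i\in[N]\setminus F$ is the tail of an edge crossing $U_t$. Let $\mathcal N(t)$ be the number of these tails. Then $K_{U_t}Q$ has rank at most $\mathcal N(t)$, and Lemma 2 gives

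$$\|K_{U_t}Q\|_*\le\tfrac12\,\mathcal N(t).$$

Let $f_i^-$ and $f_i^+$ be the minimum and maximum of $f$ over $i$ and the heads of its outgoing edges. Node $i$ is the tail of an edge crossing $U_t$ exactly when $f_i^-\le t<f_i^+$. Integrating in (7) gives

$$\|K_fQ\|_*\le\frac12\sum_{i\in[N]\setminus F}(f_i^+-f_i^-).$$

Apply this to $f=x^1,\dots,x^n$. Using (8) and $\|G_\alpha\|_*=n-1$, we obtain

$$\|\mathcal K(Q\otimes I_d)\|_*\le\frac{n-1}2\sum_{i\in[N]\setminus F}nb_i=d\sum_{i\in[N]\setminus F}b_i .$$

Finally, $\mathcal K-\mathcal K(Q\otimes I_d)$ has rank at most $d|F|$. Therefore $s_{k+d|F|}(\mathcal K)\le s_k(\mathcal K(Q\otimes I_d))$ for all $k\ge1$. Summing over $k$ proves the lemma. ∎

## Appendix B. Proof of Lemma 4

Write $L=L_\tau$.

*1) One cut.* Fix $U\subseteq\mathcal V$, and let $S$ be the set of edges crossing it. For $e=(i,j)$, put $\bar a_e=\delta_i+\delta_j$. Define

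$$M=L+\sum_{e\in S}\tau_e\bar a_e\bar a_e^\top,\qquad W_U=L^{1/2}M^{-1}L^{1/2}.$$

Since $M\succeq L$, we have $0\preceq W_U\preceq I$.

Let $\Sigma$ be the $N\times N$ diagonal matrix with entry $1$ at free nodes in $U$ and $-1$ at the other free nodes. For $e\notin S$, we have $\Sigma a_e=\pm a_e$. For $e\in S$, the matrix $\Sigma$ exchanges $a_e$ and $\bar a_e$ up to sign. Hence $\Sigma M\Sigma=M$, and the same holds for $M^{-1}$.

It follows that $\delta_i^\top M^{-1}\delta_j=0$ for every $e=(i,j)\in S$. This is trivial when one end is the anchor. For every such edge,

$$\delta_i^\top M^{-1}\delta_i\le\bar a_e^\top M^{-1}\bar a_e=a_e^\top M^{-1}a_e\le a_e^\top L^{-1}a_e=\frac{p_e}{\tau_e}. \tag{18}$$

We use (18) twice. First,

$$\operatorname{tr}(I-W_U)=\operatorname{tr}\bigl(M^{-1}(M-L)\bigr)\le\sum_{e\in S}p_e .$$

Since $I-W_U\succeq0$, Lemma 2 gives

$$\|K_U(I-W_U)\|_*\le\frac12\sum_{e\in S}p_e. \tag{19}$$

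Second, $K_UW_U=PY_U$, where $Y_U=T_UM^{-1}L^{1/2}$. Row $e$ of $Y_U$ is zero if $e\notin S$. If $e=(i,j)\in S$, its squared norm is

$$\tau_e\,\delta_i^\top M^{-1}LM^{-1}\delta_i\le\tau_e\,\delta_i^\top M^{-1}\delta_i\le p_e. \tag{20}$$

*2) One coordinate.* By (7), $K_f=K_f'+K_f''$, where

$$K_f'=\int K_{U_t}(I-W_{U_t})\,dt,\qquad K_f''=P\int Y_{U_t}\,dt .$$

An edge $e=(i,j)$ crosses $U_t$ for $t$ in an interval of length $|f_j-f_i|$. By (20), row $e$ of $\int Y_{U_t}dt$ has norm at most $\sqrt{p_e}\,|f_j-f_i|$. Together with (19), this gives

$$\|K_f'\|_*\le\frac12\sum_ep_e|f_j-f_i|,\qquad \|K_f''\|_F^2\le\sum_ep_e(f_j-f_i)^2 .$$

*3) All coordinates.* Put $\mathcal K'=\sum_\alpha K'_{x^\alpha}\otimes G_\alpha$ and $\mathcal K''=\sum_\alpha K''_{x^\alpha}\otimes G_\alpha$. The first estimate of the lemma follows from the triangle inequality and $\|G_\alpha\|_*=n-1$. The matrices $G_\alpha$ are orthogonal in the Frobenius inner product, so

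$$\|\mathcal K''\|_F^2=(n-1)\sum_\alpha\|K''_{x^\alpha}\|_F^2 .$$

This gives the second estimate. ∎

## Appendix C. Proof of Theorem 3

*1) A family with an explicit gap.* Fix $h\ge1$ and $k\ge2$. Join the anchor to one other node by $h+1$ internally disjoint paths of $k$ edges. This graph has $(h+1)(k-1)+1$ free nodes and $h$ loop closures.

On each path $v_0=0,v_1,\dots,v_k$, place $v_a$ at coordinate $y_a$ on the first axis. Direct the first edge as $(v_1,v_0)$ and the others as $(v_{a-1},v_a)$. The heads of the edges then have coordinates $\hat y=(y_0,y_2,y_3,\dots,y_k)$. Give the $a$-th edge of every path the weights $\tau=w=\omega_a$, so that $\Lambda=1$. Take all $R_i=I$, so that both models have the same FIM.

We may increase $N$ by adding leaves $j$ with unit-weight edges $(0,j)$. These nodes have $b_j=0$, and their edges lie on no cycle.

Let $v$ be the variance of $\hat y_a$ when $a$ has probability proportional to $1/\omega_a$. We claim that

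$$\varepsilon=(n-1)\,h\log(1+v). \tag{21}$$

Let $\zeta\in\mathbb R^k$ be the unit vector proportional to $(-\omega_1^{-1/2},\omega_2^{-1/2},\dots,\omega_k^{-1/2})$. The range of $P$ is $\ker B^\top$. It consists of the vectors $c\otimes\zeta$, extended by zero on leaf edges, where the entries of $c\in\mathbb R^{h+1}$ sum to zero.

For $f=x^1$, the matrix $D_f$ acts on the path edges as $I\otimes\operatorname{diag}(\hat y)$. Hence $PD_f^lP=(\sum_a\zeta_a^2\hat y_a^l)P$ for $l=1,2$. By Lemma 2,

$$K_fK_f^\top=PD_f(I-P)D_fP=PD_f^2P-(PD_fP)^2=vP .$$

For the other coordinates, $D_{x^\alpha}$ vanishes on the path edges, so $K_{x^\alpha}=0$. Thus $\mathcal K$ has $(n-1)h$ singular values equal to $\sqrt v$, and the rest are zero. This proves (21).

*2) Part (a).* The upper bound is Theorem 1. For the lower bound, put $s=\max\{s_*,n\beta/2\}$ and $t=n\beta/(2s)\in(0,1]$. Take $k=2$, unit weights and $y_a=as$. Add leaves until $N=\lceil(h+2)/t\rceil$.

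The $h+1$ middle nodes have $\beta_i=2s/n$, and all other free nodes have $\beta_i=0$. Thus $\bar\beta\le\beta$. Also $v=s^2$, so (21) gives

$$\lim_{h\to\infty}\frac{\varepsilon}{dN}=\frac2n\,t\,g(s)=\frac2n\,\Phi\Bigl(\frac{n\beta}2\Bigr).$$

This equals $\Phi(\beta)$ if $n=2$, or if $n=3$ and $\beta\le2s_*/3$.

*3) Part (b).* The upper bound follows from (14), $r\le r_0$, and

$$r_0\,\Phi(2dN\ell/r_0)\le4d\,r_0\log(1+N\ell/r_0).$$

For the lower bound, put $h_0=\min\{\nu_0,N-2\}$, so that $h_0\le r_0\le9h_0$. For $1\le h\le h_0$, take $k=\lceil N/(h+1)\rceil\ge2$, unit weights and $y_a=a\ell$. The paths use at most $N$ free nodes. Complete the graph with leaves at distance $\ell$ from the anchor. Every edge has length $\ell$, so $\rho=\ell$.

The $k$ heads on a path are distinct multiples of $\ell$. Hence $v\ge(k^2-1)\ell^2/12\ge k^2\ell^2/16$. Since $k\ge N/(2h)$, (21) and the concavity of the logarithm give

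$$\varepsilon\ge\frac h{64}\log\bigl(1+(N\ell/h)^2\bigr).$$

There are three cases.

- If $N\ell<1$, take $h=1$. Then $\varepsilon\ge(N\ell)^2/128$.
- If $1\le N\ell<h_0$, take $h=\lfloor N\ell\rfloor\ge N\ell/2$. Then $\varepsilon\ge N\ell/256\ge\frac{r_0}{256}\log(1+N\ell/r_0)$.
- If $N\ell\ge h_0$, take $h=h_0$. Then $\varepsilon\ge\frac{r_0}{576}\log(1+N\ell/r_0)$.

*4) Part (c).* Take $k=2\lceil s_*/\ell\rceil$ and no leaves. Let $\omega_1=\omega_k=1$, and let all other weights equal $\omega$. Compare the straight configuration $y_a=a\ell$ with the folded configuration $y_a=(a\bmod2)\ell$. They have the same weighted directed graph and the same edge lengths. They therefore share the value of $\mathcal F$ and both Laplacians.

As $\omega\to\infty$, the variance $v$ tends to $k^2\ell^2/4$ in the straight configuration and to $0$ in the folded one. Letting $h\to\infty$ afterwards, (21) shows that their values of $\frac1N\log\det\mathcal I$ differ in the limit by

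$$\frac{n-1}{k-1}\,g(k\ell/2)=\Bigl(\frac{n-1}2c_*+o(1)\Bigr)\ell\qquad(\ell\to0).$$

On one of the two configurations, $\mathcal F$ errs by at least half of their difference. ∎

## Appendix D. Proof of Theorem 4

If $\eta=0$, then $\mathcal T=0$ and the upper bounds are trivial. Assume $\eta>0$. From (4),

$$\sigma_k^2\le\|\mathcal T\|^2\,s_k(L_w^{-1/2}\otimes I_d)^2=\|\Psi\|/\lambda_{k'} .$$

We next show that $\sigma_k\le N\eta/k'$.

*1) Partition of a tree.* Root a minimizing spanning tree at the anchor. Let $w(i)$ be the weight of the edge from a free node $i$ to its parent. For $X\subseteq[N]$, put

$$H(X)=\Bigl(\sum_{i\in X}\psi_i\Bigr)^{1/2}\Bigl(\sum_{i\in X}\frac1{w(i)}\Bigr)^{1/2}.$$

By the Cauchy–Schwarz inequality, the values of $H$ on disjoint sets sum to at most $H([N])=N\eta$.

Call a remaining free node *heavy* if it and its remaining descendants form a set with $H>N\eta/k'$. While a heavy node exists, mark a deepest one and delete it together with its descendants. The deleted sets are disjoint, so at most $k'-1$ nodes are marked.

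The unmarked free nodes split into subtrees $X$. Each hangs either from a marked node at the time of its deletion, or from the anchor at the end. Its top node is not heavy at that time, so $H(X)\le N\eta/k'$.

*2) Singular values.* Suppose $\theta$ vanishes at the marked nodes. Put

$$E_X=\sum_{i\in X}w(i)\,\|\theta_i-\theta_{\operatorname{parent}(i)}\|^2 .$$

For $i\in X$, apply the Cauchy–Schwarz inequality along the path from $i$ to the node from which $X$ hangs. This gives $\|\theta_i\|^2\le E_X\sum_{j\in X}1/w(j)$. Therefore

$$\|\mathcal T\theta\|^2\le\sum_i\psi_i\|\theta_i\|^2\le\sum_XH(X)^2E_X\le\Bigl(\frac{N\eta}{k'}\Bigr)^2\theta^\top(L_w\otimes I_d)\theta .$$

These vectors $\theta$ form a subspace of codimension at most $d(k'-1)\le k-1$. The min–max principle gives $\sigma_k\le N\eta/k'$. With Lemma 1, this proves (15).

*3) Closed forms.* The first entry of the minimum shows that the sum in (15) is at most $\varepsilon_1$.

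Put $A=dN\eta$. Since $k'\ge k/d$, the sum is also at most

$$\int_0^r\log(1+A^2/x^2)\,dx\le\int_0^\infty\log(1+A^2/x^2)\,dx=\pi A .$$

For $r\ge1$, the first integral equals $r\varphi(A/r)$, where $\varphi(u)=\int_0^1\log(1+u^2/x^2)\,dx$. We have $\varphi(0)=0$ and, for $u>0$,

$$\varphi'(u)=\int_0^1\frac{2u\,dx}{x^2+u^2}\le\int_0^1\frac{4u\,dx}{(x+u)^2}=\frac4{1+u}.$$

Hence $\varphi(u)\le4\log(1+u)$.

*4) Optimal order.* Inequality (15) also gives $\varepsilon\le d(N\eta)^2\sum_{j\ge1}j^{-2}$. With the previous step, this proves the upper bound of Theorem 3(b) for $\eta$.

The examples in Appendix C, step 3, belong to both models. They have unit weights and $m\le2N$, so $\eta\le\sqrt2\,\ell$. Using them with edge length $\ell/\sqrt2$ proves the lower bound. ∎

## Appendix E. Proof of Theorem 5

Construct $B$, $V$, $\mathcal T$ and $\mathcal K$ with $\tau=\gamma$. Put $\hat\varepsilon=\log\det\mathcal I-q\log\det L_\gamma$.

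*1) Lower bound.* As in [7], pass to world-frame perturbations by substituting $u_i=v_i+\theta_i^\wedge x_i$. This substitution has determinant one, and

$$u_j-u_i-\theta_i^\wedge z_e=v_j-v_i+(\theta_j-\theta_i)^\wedge x_j .$$

Thus $\chi_e=S_e\,(v_j-v_i,\ \theta_j-\theta_i)$, where $S_e$ is block triangular with identity diagonal blocks.

Put $C_e=S_e^\top\hat\Omega_eS_e$, so that $\det C_e=1$. Let $C=\operatorname{diag}(C_e)$ and $\tilde V=V\otimes I_q$. Then $\tilde V^\top\tilde V=I$ and $\hat\varepsilon=\log\det(\tilde V^\top C\tilde V)$.

Let $y_k$ be an orthonormal eigenbasis of $\tilde V^\top C\tilde V$. Each $\tilde Vy_k$ is a unit vector. Jensen's inequality, applied in an eigenbasis of $C$, gives

$$\hat\varepsilon=\sum_k\log\bigl(y_k^\top\tilde V^\top C\tilde Vy_k\bigr)\ge\operatorname{tr}\bigl(\tilde V^\top(\log C)\tilde V\bigr)=\sum_ep_e\log\det C_e=0 .$$

*2) Upper bound.* Order all translation components before all rotation components. Let $\hat\Omega$ be $\operatorname{diag}(\hat\Omega_e)$ in this ordering. Then

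$$\mathcal I=J^\top\hat\Omega J,\qquad J=\begin{pmatrix}B\otimes I_n&-\mathcal T\\0&B\otimes I_d\end{pmatrix}.$$

Multiply the two block columns of $J$ by $L_\gamma^{-1/2}\otimes I_n$ and $L_\gamma^{-1/2}\otimes I_d$. This divides $\det\mathcal I$ by $(\det L_\gamma)^q$. Next, use the first block column to remove the part of the upper right block that lies in the range of $V\otimes I_n$. This leaves the determinant unchanged.

We obtain $\hat\varepsilon=\log\det\bigl([J_1\ J_2]^\top[J_1\ J_2]\bigr)$, where

$$J_1=\hat\Omega^{1/2}\begin{pmatrix}V\otimes I_n\\0\end{pmatrix},\qquad J_2=\hat\Omega^{1/2}\begin{pmatrix}0\\V\otimes I_d\end{pmatrix}-\hat\Omega^{1/2}\begin{pmatrix}\mathcal K\\0\end{pmatrix}.$$

We have $\|J_1\|_F^2=nN\kappa_{\rm t}$. The first term of $J_2$ has $dN$ columns and squared Frobenius norm $dN\kappa_{\rm r}$, so its nuclear norm is at most $dN\sqrt{\kappa_{\rm r}}$. By (12) with $\tau=w=\gamma$, the second term has nuclear norm at most

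$$\max_e\|\hat\Omega_e^{\rm t}\|^{1/2}\,\|\mathcal K\|_*\le2dN\sqrt{\kappa_{\rm r}}\,\hat\rho .$$

Fischer's inequality [14] bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. Combining it with the arithmetic–geometric mean inequality gives

$$\hat\varepsilon\le nN\log\frac{\|J_1\|_F^2}{nN}+2dN\log\frac{\|J_2\|_*}{dN}\le N\log(\kappa_{\rm t}^n\kappa_{\rm r}^d)+2dN\log(1+2\hat\rho).\qquad∎$$
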